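# Bivariate Marginals Identify Linear Non-Gaussian Causal Models with Arbitrarily Dependent Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulant methods for causal discovery with latent variables analyze two observed variables at a time and then combine the results. The known ways of combining them require independent latent variables or a special measurement structure.

We prove that no restriction on the graph is needed. The latent variables may be arbitrarily many, may cause one another and may have observed parents, and the graph may contain cycles. Under a faithfulness condition that holds for almost all coefficients, the bivariate marginal distributions determine the whole mixing matrix. They therefore identify exactly the same causal structure as the joint distribution, even if no three variables are ever measured together. This holds for all non-Gaussian disturbances, without moment conditions. The proof gives a polynomial-time algorithm, and its cumulant version uses the smallest order possible in the worst case.

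## 1. Introduction

Latent variables are a central obstacle to learning causal graphs from observational data. Without them, the linear non-Gaussian acyclic model (LiNGAM) is identifiable [1]. With them (LvLiNGAM [2]), the observed vector is a mixture $X=Mu$ of independent disturbances. Its joint distribution determines the columns of $M$ up to order and scale [3, 4].

Much is known about what $M$ reveals. Salehkaleybar et al. [5] recover the causal order of the observed variables. Adams et al. [6] characterize the uniquely identifiable acyclic graphs. Dai et al. [7] describe the equivalence classes for arbitrary latent structure and cycles. They obtain $M$ by overcomplete independent component analysis (ICA) of the whole observed vector, and they list this step as a limitation.

Other methods examine a few variables at a time. Tetrad constraints [8], Triad constraints [9] and the generalized independent noise condition [10] recover latent structure when the latent variables have pure children. Schkoda et al. [11] extract the confounders of each observed pair from its cumulants. Cai and Hara [12] develop this approach further, recognizing one confounder in different pairs by the equality of its cumulants. Both papers treat acyclic models with independent latent variables and generic disturbance cumulants.

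Cai, Gao and Hara [13] pointed out that this approach can fail when latent variables cause one another. Several disturbances may then merge into one confounder of a pair, and they merge differently in different pairs. Their remedy applies to acyclic models in which latent variables have no observed parents and the following assumptions hold:

- **A1.** Every observed variable has exactly one latent parent.
- **A2.** Every latent variable has two or more children, including an observed one.
- **A3.** No edge joins observed variables with different latent parents.

Their method supplements the pairwise analysis with Triad constraints and with residuals that involve many variables. They leave the removal of the structural assumptions open.

This raises a more basic question. When disturbances merge, do the pairs lose information about the model, or is the information only difficult to assemble?

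The question also matters for data collection. Planned missing data designs, such as the three-form design [14], observe every pair of variables but not every triple. Causal discovery from overlapping datasets has been studied with conditional independence [15], with bivariate orientation methods [16], and with linear non-Gaussian models over the measured variables [17]. We know of no earlier result that identifies a general latent structure from such data.

### 1.1. Contributions

We show that the pairs lose no structural information.

1. Among faithful models on arbitrary directed graphs, the bivariate marginals determine $M$ (Theorem 3.12). A faithful irreducible structure fits all pairs if and only if it fits the joint distribution (Corollary 3.13).
2. The pairs determine the joint characteristic function near the origin, up to a finite-dimensional ambiguity. This ambiguity disappears for a class that contains the models of [13] (Corollary 3.14).
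3. Suppose that every pair has at most $\ell$ forks, a notion close to confounders. Then a polynomial-time, root-$N$ consistent algorithm recovers $M$ from bivariate cumulants of order $2\ell+1$ (Theorem 3.15). Lower orders do not suffice, even with joint data (Proposition 5.4).
4. A family of overlapping datasets identifies all faithful models exactly when it covers every pair. If the disturbance distributions vary between datasets, the exact condition is that it covers every triple (Theorem 4.1).

The main new tool is Theorem 3.4: the effect ratios of three distinct forks cannot multiply identically to one around a triangle. The results have two classical relatives. Comon [18] showed that pairwise independence suffices in square ICA. Chang [19] showed that triples, but not pairs, determine a general Markov model on a tree.

Section 2 sets up the model, and Section 3 gives the method and the main theorems. Section 4 treats overlapping datasets, Section 5 examines sharpness, and Section 6 concludes. Proofs are in the appendices.

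## 2. Preliminaries

### 2.1. Linear models with latent variables

Let $\mathcal G=(V,E)$ be a directed graph on $n$ vertices without self-loops. The vertices $[p]=\{1,\dots,p\}$, with $p\ge2$, are observed, and the others are latent. The model is
$$Y=BY+u,\qquad X=(Y_1,\dots,Y_p)^\top .$$
Here $B_{wv}=0$ unless $v\to w$ is an edge, $I-B$ is invertible, and the disturbances $u_v$ are independent.

Put $\alpha_{iv}=((I-B)^{-1})_{iv}$ and $m_v=(\alpha_{iv})_{i\in[p]}$. Then $X=\sum_v m_vu_v$, and the matrix $M$ with columns $m_v$ is the *mixing matrix*. It is *irreducible* if no column is zero and no two columns are proportional. By a *mixture* we mean any finite sum of this form with independent $u_v$, with no condition on the columns.

Paths are directed, contain their endpoints, and may have length zero. Thus every vertex is its own ancestor. For $S\subseteq[p]$, we write $x_S$ and $m_{S,v}$ for restrictions to $S$. A *direction* is a nonzero vector up to scale, and $x\propto y$ means that $x$ and $y$ have the same direction.

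Each $\alpha_{iv}$ is a rational function of the edge coefficients. An equation holds *identically* if it is an identity between these functions.

**Definition 2.1.** A model is *faithful* if the following hold for all vertices $v,a,b,c$ and all distinct observed $i,j,h$.

- **F1.** $\alpha_{iv}\ne0$ if $v$ is an ancestor of $i$.
- **F2.** $\alpha_{ja}\alpha_{ib}=\alpha_{ia}\alpha_{jb}$ holds only if it holds identically.
- **F3.** $\alpha_{ja}\alpha_{hb}\alpha_{ic}=\alpha_{ia}\alpha_{jb}\alpha_{hc}$ holds only if it holds identically.

F1 and F2 are rank faithfulness for minors of order one and two. F3 is the analogous condition for three observed variables. Together they exclude the zero sets of finitely many nonzero rational functions. Hence, for every graph, the faithful coefficients form an open set of full measure. This set does not depend on the disturbances.

### 2.2. Cumulants and weights

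For $S\subseteq[p]$ and nonzero $x\in\mathbb R^S$, collect the disturbances that move $X_S$ along $x$:
$$Z_S(x)=\sum_{v:\ m_{S,v}=a_vx,\ a_v\ne0}a_vu_v .$$
Thus $X_S=\sum_x xZ_S(x)$, with one representative $x$ for each direction. We summarize $Z_S(x)$ in either of two ways.

**Definition 2.2.**

1. The *distributional weight* $W_S(x)$ is the germ at $t=0$ of $\log \mathbb E\exp(\mathrm i tZ_S(x))$, taken modulo polynomials. In this version, a vertex is *active* if its disturbance is non-Gaussian. Constants count as Gaussian.
2. The *cumulant weight* of order $k\ge3$ is $W_S(x)=\operatorname{cum}^{(k)}(Z_S(x))$. In this version, $v$ is *active* if $\kappa_v=\operatorname{cum}^{(k)}(u_v)\neq0$.

In both versions, weights can be added and subtracted, and $W_S(x)$ determines $W_S(ax)$ for $a\neq0$. Whenever we use cumulant weights, we assume that they do not cancel:

- **(N)** $\sum_{v\in A}\alpha_{iv}^k\kappa_v\ne0$ for every $i\in[p]$ and every nonempty set $A$ of active ancestors of $i$.

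For fixed disturbances, (N) holds for almost all coefficients (Appendix A). It follows from F1 if $k$ is even and the nonzero $\kappa_v$ have a common sign. Distributional weights need no such assumption.

**Lemma 2.3.** Both kinds of weight have the following properties.

- **(W1)** For $R\subseteq S$ and nonzero $x\in\mathbb R^R$, we have $W_R(x)=\sum_{y\in\mathbb R^S:\,y_R=x}W_S(y)$.
- **(W2)** $W_S(x)\ne0$ if and only if $x\propto m_{S,v}$ for some active $v$.

The next fact is classical [3, Chapters 1 and 10]. We include a proof.

**Proposition 2.4.** If two mixtures give $X_S$ the same distribution, they have the same distributional weights $W_S$.

By (W2), the task is to compute $W_{[p]}$ from the pair weights $W_{ij}$.

## 3. Proposed Method

The method has three stages. Stage I finds the weights of all pairs. Stage II computes the weights of all triples from them, and Stage III computes $W_{[p]}$. The last two stages are the same for both kinds of weight.

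### 3.1. Stage I: Finding the Slopes of Each Pair

A *slope* of the pair $\{i,j\}$ is a direction $x\in\mathbb R^{\{i,j\}}$ with $x_ix_j\ne0$ and $W_{ij}(x)\ne0$.

For an ancestor $v$ of $i$, let $D(v,i)$ be the set of vertices that lie on every path from $v$ to $i$.

**Definition 3.1.** A common ancestor $a$ of $i$ and $j$ is a *fork* of $\{i,j\}$ if $D(a,i)\cap D(a,j)=\{a\}$.

The forks are the confounders of the pair, together with either member that is an ancestor of the other. Throughout, $\ell\ge1$ is an upper bound on the number of forks of any pair.

**Lemma 3.2.** Assume F1 and F2, and let $v$ be a common ancestor of $i$ and $j$. Exactly one fork $a$ of $\{i,j\}$ satisfies $m_{ij,a}\propto m_{ij,v}$. This fork lies in $D(v,i)\cap D(v,j)$.

This is essentially the rank-one case of the relation between minors and disjoint paths; see [7, Lemma 2]. By (W2), each slope is therefore the direction of a unique fork, which we call its *owner*. The owner need not be active. Every vertex whose column restricts to the slope is an ancestor of the owner.

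Proposition 2.4 supplies the distributional weights. Cumulant weights are obtained by Prony's method; related constructions appear in [11, 20]. Let $c_t$ be the joint cumulant of $k-t$ copies of $X_i$ and $t$ copies of $X_j$.

**Proposition 3.3.** Assume F1, F2 and $k\ge2\ell+1$. The number $d$ of slopes of $\{i,j\}$ is the rank of $(c_{s+t-1})_{s,t=1}^{\ell}$. The system
$$\sum_{t=0}^{d-1}\theta_tc_{s+t}=-c_{s+d},\qquad s=1,\dots,d,$$
has a unique solution. The slopes are the directions $(1,r)$ with $r^d+\sum_{t<d}\theta_tr^t=0$. Their weights are the unique solution of $c_t=\sum_rW_{ij}(1,r)r^t$, $t=1,\dots,d$.

### 3.2. Stage II: From Pairs to Triples

Choose one slope from each pair in a triple. If the three slopes come from one column, their ratios multiply to one. The next theorem gives the converse, and also constrains the owners.

**Theorem 3.4.** Let $i,j,h$ be distinct observed vertices of any directed graph. Let $a,b,c$ be forks of $\{i,j\}$, $\{j,h\}$ and $\{h,i\}$, respectively. If
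$$\frac{\alpha_{ja}}{\alpha_{ia}}\cdot\frac{\alpha_{hb}}{\alpha_{jb}}\cdot\frac{\alpha_{ic}}{\alpha_{hc}}=1 \tag{3.1}$$
holds identically, then at least two of $a,b,c$ coincide.

Fix a triple $S$. A *triangle* is a direction $x\in\mathbb R^S$ whose three restrictions to pairs are slopes. These slopes are its *sides*. The triangle *owns* a side if the owner $a$ of that side satisfies $m_{S,a}\propto x$. For a pair $R\subset S$, write $(x_R,0)$ for the vector obtained by setting the remaining entry to zero.

**Corollary 3.5.** In a faithful model:

1. every triangle owns at least two of its sides;
2. a slope is owned by at most one triangle on $S$;
3. if $x$ owns its side $x_R$, then $W_S(x_R,0)=0$.

Ownership is not observed, and the algorithm does not use it. It keeps a set $U$ of triangles whose weights are still unknown. A side of $x\in U$ is *free* if no other member of $U$ has that side. The *residual* of a side is
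$$\rho(x,R)=W_R(x_R)-\sum_yW_S(y),$$
where $y$ runs over the triangles outside $U$ that have this side, scaled so that $y_R=x_R$.

> **Algorithm 1 (weights of a triple $S$).**
>
> 1. Let $U$ be the set of all triangles.
> 2. While some $x\in U$ has two free sides with equal residuals, set $W_S(x)$ to this value and remove $x$ from $U$.
> 3. Every remaining $x\in U$ has exactly one free side. For all of them simultaneously, set $W_S(x)$ to the residual of that side.
> 4. For each slope $z$ of a pair $R\subset S$, set $W_S(z,0)=W_R(z)-\sum_yW_S(y)$. The sum is over triangles scaled so that $y_R=z$.
> 5. Give weight zero to all other directions with at least two nonzero entries.

**Theorem 3.6.** In a faithful model, the assertion in step 3 is true. Algorithm 1 returns the correct $W_S(x)$ for every $x$ with at least two nonzero entries.

**Example 3.7.** Let a latent variable $L_0$ have children $X_1,X_2,X_3$. For $i=1,2,3$, let a latent variable $L_i$ have children $L_0$ and $X_i$. Choose the coefficients so that the four latent columns are
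$$(1,1,1),\quad(2,1,1),\quad(1,3,1),\quad(1,1,5).$$
Write $\kappa_0,\dots,\kappa_3$ for the cumulants of their disturbances. The slopes owned by $L_0$ have weights $\kappa_0+\kappa_1$, $\kappa_0+\kappa_2$ and $\kappa_0+\kappa_3$. Matching equal cumulants therefore does not find $L_0$.

The ratios $x_2/x_1$, $x_3/x_2$ and $x_1/x_3$ range over $\{1,\frac12,3\}$, $\{1,\frac13,5\}$ and $\{1,2,\frac15\}$. Exactly four products equal one, and they give the four columns. Step 2 resolves the last three columns, each of which has two free sides. The residuals then give $\kappa_0$.

**Example 3.8.** Take the cycle $X_1\to X_2\to X_3\to X_1$ with coefficients $a,b,c$, where $abc\ne0,\pm1$, and let all vertices be active. The triangles are $(1,a,ab)$, $(bc,1,b)$ and $(c,ca,1)$. Any two share a side. Step 2 does nothing, and step 3 resolves all three.

### 3.3. Stage III: From Triples to the Mixing Matrix

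Call a direction $x\in\mathbb R^S$ a *candidate* if it has at least two nonzero entries and
$$W_R(x_R)\ne0\quad\text{whenever }R\subseteq S,\ |R|\le3,\text{ and }x_R\text{ has at least two nonzero entries.}$$
Let $\mathcal C_S$ be the set of candidates. By (W2), it contains every restricted active column with at least two nonzero entries. Conversely, no candidate is spurious.

**Theorem 3.9.** Assume F1 and F2. For each $x\in\mathcal C_S$ there is a vertex $a(x)$ such that $x\propto m_{S,a(x)}$. It can be chosen so that, for every $i$ with $x_i\ne0$, it owns the slope $x_{ij}$ for some $j$. In particular, $|\mathcal C_S|\le n$.

**Lemma 3.10.** Assume F1 and F2. In every nonempty $U\subseteq\mathcal C_{[p]}$, some member has a slope $x_{ij}$ that no other member has.

Write $\mathbf e_i$ for the $i$-th coordinate vector.

> **Algorithm 2 (columns and their weights).**
>
> 1. Set $\mathcal C_{[1]}=\emptyset$. For $s=2,\dots,p$, take each $x\in\mathcal C_{[s-1]}\cup\{\mathbf e_1,\dots,\mathbf e_{s-1}\}$, and let $i$ be its first nonzero coordinate. Form $(x,0)$ and the vectors $(x,rx_i)$, where $(1,r)$ is a slope of $\{i,s\}$. Keep the candidates among them as $\mathcal C_{[s]}$.
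> 2. Set $U=\mathcal C_{[p]}$. While $U\ne\emptyset$, choose $x,i,j$ as in Lemma 3.10. Set $W_{[p]}(x)=W_{ij}(x_{ij})-\sum_yW_{[p]}(y)$, summing over the candidates outside $U$ scaled so that $y_{ij}=x_{ij}$. Remove $x$ from $U$.
> 3. Set $W_{[p]}(\mathbf e_i)=W_{\{i\}}(1)-\sum_yW_{[p]}(y)$, summing over the candidates scaled so that $y_i=1$.
> 4. Return the directions with nonzero weight.

**Theorem 3.11.** Under F1 and F2, Algorithm 2 returns the directions of the nonzero active columns, with their weights. Moreover, any mixture with the same marginals on all sets of at most three variables has the same distributional weights $W_{[p]}$.

The competing mixture in this theorem need not satisfy any faithfulness condition.

### 3.4. Summary

Together, the three stages prove the main result.

**Theorem 3.12.** Let $X$ and $X'$ be the observed vectors of two faithful models, with arbitrary directed graphs, numbers of latent variables and disturbance distributions. Suppose that
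$$(X_i,X_j)\overset{d}{=}(X'_i,X'_j)\qquad\text{for all }i<j .$$
Then the two models have the same distributional weights $W_{[p]}$. Hence their nonzero columns with non-Gaussian disturbances have the same set of directions.

In particular, if all disturbances are non-Gaussian and both mixing matrices are irreducible, then the numbers of latent variables are equal, and $M'=M$ up to permutation and scaling of columns.

Call a pair $(\mathcal G',B')$ a *structure*. It *fits* a family of distributions if it generates them with some choice of independent non-Gaussian disturbances.

**Corollary 3.13.** Let $X$ come from a faithful model on $\mathcal G$ with non-Gaussian disturbances.

1. A faithful structure with irreducible mixing matrix fits all bivariate marginals of $X$ if and only if it fits the joint distribution of $X$.
2. Suppose that such a structure fits, that $M$ is also irreducible, and that all submatrices of $M$ and $M'$ have their generic ranks. Then $\mathcal G$ and $\mathcal G'$ are distributionally equivalent: they generate the same set of observed distributions.

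Consequently, within any class of faithful irreducible models, every edge, causal order or causal effect that the joint distribution identifies is already identified by the pairs. This applies to the classes studied in [5–7, 9–13].

The pairs also nearly determine the joint distribution itself. Let $\varphi_X$ denote the characteristic function of $X$.

**Corollary 3.14.** Under the assumptions of Theorem 3.12, $\varphi_{X'}=\varphi_Xe^{P}$ near the origin. Here $P$ is a polynomial of degree at most $\ell$, and each of its monomials involves at least three variables.

Suppose further that the observed variables can be ordered so that, for each $i$, the active directions with first nonzero coordinate $i$ are linearly independent. Then $P=0$. The models of [13] satisfy this condition.

If $P=0$ and the moment generating function of $X$ is finite near the origin, then $X$ and $X'$ have the same joint distribution.

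**Theorem 3.15.** Let the model be faithful and satisfy (N) for some $k\ge2\ell+1$.

1. From the bivariate cumulants of order $k$, Stages I–III return the directions of all nonzero active columns. They solve $\binom p2$ univariate equations of degree at most $\ell$, and otherwise use a number of arithmetic operations and comparisons polynomial in $n$ and $k$. The value of $n$ need not be known.
2. Suppose that the disturbances have finite moments of order $2k$ and that each pair is observed in an i.i.d. sample of size $N$. Use sample cumulants, and in every rank or equality test treat quantities of absolute value below $N^{-1/4}$ as zero. With probability tending to one, the number of directions and their supports are correct. Their entries, normalized by the first nonzero entry, have error $O_P(N^{-1/2})$.

Different pairs may be observed on different individuals. Each normalized entry is a single slope from Stage I. Thus, once the tests are decided correctly, errors in the columns do not accumulate along the causal order.

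## 4. Overlapping Datasets

A *design* is a family of subsets of $[p]$ whose marginal distributions are observed. It is *identifying* if these marginals determine the set of column directions among all faithful models with non-Gaussian disturbances.

**Theorem 4.1.** Let $p\ge3$.

1. Suppose that all datasets come from one model. A design is identifying if and only if every pair of variables lies in some dataset.
2. Suppose that the datasets share the graph and coefficients, but each has its own disturbance distributions. A design is identifying if and only if every triple of variables lies in some dataset.

For instance, split the variables into three blocks and observe two blocks on each individual. In a common population, this design identifies every latent structure that complete data would identify.

Part 1 also tolerates some differences between datasets. Each dataset may have its own independent additive errors on the individual variables, and its own independent additive Gaussian vector. These change no slope weight. All columns with at least two nonzero entries therefore remain identified.

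## 5. Sharpness of the Assumptions

**Example 5.1 (F3 cannot be omitted).** Let all variables on the right below be i.i.d. and non-Gaussian. Put $X_i=L+(e_i+\tilde e_i)$ for $i=1,2,3$, and
$$X_1'=L_{12}+L_{13}+e_1,\quad X_2'=L_{12}+L_{23}+e_2,\quad X_3'=L_{13}+L_{23}+e_3 .$$
In both models, the members of each pair share one summand and have two private summands each. So the bivariate marginals agree, although the models have one and three latent variables. The first model is faithful. The second satisfies F1 and F2 but not F3. Thus, under F1 and F2 alone, the triples in Theorem 3.11 cannot be replaced by pairs.

**Example 5.2 (the competitor must be faithful).** Let $X_i=\lambda_iL+e_i$ for $i=1,2,3$, with standard Laplace disturbances and any nonzero $\lambda_i$. The Laplace law is infinitely divisible, with Lévy density $e^{-|s|}/|s|$.

Let $\xi$ be compound Poisson, with a sufficiently small constant Lévy density on $[-1,1]$. Then there are independent decompositions $L\overset d=L'+\xi$ and $e_i\overset d=e_i'+\lambda_i\xi$. With independent copies $\xi_{ij}=\xi_{ji}$ of $\xi$, the mixture
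$$X_i'=\lambda_i\Big(L'+\sum_{j\ne i}\xi_{ij}\Big)+e_i'$$
has the same bivariate marginals as $X$ and three additional directions. This occurs for every choice of loadings. Genericity of the true coefficients alone is therefore not enough.

Light tails remove this obstruction. Call $Z$ *sub-Gaussian* if $\mathbb E e^{\varepsilon Z^2}<\infty$ for some $\varepsilon>0$.

**Proposition 5.3.** Fix a graph and sub-Gaussian disturbances. For almost all coefficients, every mixture with the same bivariate marginals has the same non-Gaussian directions.

Finally, the order in Theorem 3.15 is optimal.

**Proposition 5.4.** For every $\ell\ge1$, there are two faithful acyclic models, with at most $\ell$ forks per pair and no common slope, whose joint cumulants agree up to order $2\ell$. All their disturbance cumulants of orders $2,\dots,2\ell+1$ are nonzero, and (N) holds for $k=2\ell+1$.

## 6. Conclusion

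Dependent latent variables merge in bivariate marginals, but the graph constrains how they can merge. Theorem 3.4 makes this constraint strong enough to undo the merging for every directed graph. The pairwise approach of [11–13] thus identifies everything that the mixing matrix identifies, without assumptions A1–A3 or acyclicity.

The results concern identification and large samples, and we report no experiments. The required cumulant order grows with $\ell$. This is unavoidable in general, but special classes such as that of [13] allow a fixed order when joint data are available. Estimators based on characteristic functions may be preferable when $\ell$ is large. It also remains open to characterize the graphs for which the polynomial in Corollary 3.14 must vanish.

## Appendix A. Preliminary Facts and Proofs for Section 2

**Walk expansions.** Expand $(I-B)^{-1}=\sum_{s\ge0}B^s$. As a formal power series, $\alpha_{iv}$ is the sum, over directed walks from $v$ to $i$, of the products of their edge coefficients. It is nonzero exactly when $v$ is an ancestor of $i$. Identities between the rational functions are equivalent to identities between these series.

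A monomial of $\alpha_{iv}^k$ determines $v$. Indeed, view it as a multiset of edges. Its out-degree minus its in-degree is $k(\mathbf 1_v-\mathbf 1_i)$. So, for distinct ancestors $v$ of $i$, the series $\alpha_{iv}^k$ are linearly independent. This shows that (N) holds for almost all coefficients.

**Distances.** Let $\operatorname{dist}(v,i)$ be the length of a shortest path from $v$ to $i$. Since a shortest path contains $D(v,i)$,
$$a\in D(v,i),\ a\ne v\quad\Longrightarrow\quad \operatorname{dist}(a,i)<\operatorname{dist}(v,i). \tag{A.1}$$

### A.1. Proof of Lemma 2.3

Suppose that $m_{R,v}=a_vx$ with $a_v\ne0$. Then $v$ contributes to $Z_S(y)$ for exactly one $y$ with $y_R=x$, namely $y=m_{S,v}/a_v$. Its contribution is $a_vu_v$. Hence $Z_R(x)=\sum_{y_R=x}Z_S(y)$, with independent summands. This proves (W1).

For distributional weights, we use two classical theorems [3]. By Marcinkiewicz's theorem, a characteristic function that equals the exponential of a polynomial near zero is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian. So $W_S(x)=0$ exactly when all disturbances in $Z_S(x)$ are Gaussian, which is (W2).

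For cumulant weights, choose $i$ with $x_i\ne0$. Then $W_S(x)=x_i^{-k}\sum_v\alpha_{iv}^k\kappa_v$, summed over active $v$ with $m_{S,v}\propto x$. Thus (W2) follows from (N). ∎

### A.2. Proof of Proposition 2.4

Let $x^1,\dots,x^d$ represent the directions that occur on $S$ in either mixture. Subtracting the two expansions of $\log\varphi_{X_S}$ gives
$$\sum_{r=1}^d f_r(x^r\cdot t)=0$$
near zero. Here $f_r$ is the difference of the log characteristic functions of the two variables $Z_S(x^r)$.

For each $r\ge2$, choose $z^r$ with $x^r\cdot z^r=0$ and $x^1\cdot z^r=1$. Take successive finite differences in $t$ with steps $\delta z^2,\dots,\delta z^d$. All terms except the first vanish. So the $(d-1)$-th difference of $f_1$ with step $\delta$ is zero near the origin, for all small $\delta$.

A continuous function with this property is locally a polynomial, since its mollifications have zero $(d-1)$-th derivative. The same argument applies to every $f_r$. ∎

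## Appendix B. Proofs for Sections 3.1 and 3.2

### B.1. Dependence on the edges leaving one vertex

For each observed $i$, add a new sink $i'$ and an edge $i\to i'$ with a new indeterminate coefficient. The effect $\alpha_{i'v}$ is $\alpha_{iv}$ times that coefficient. The identities in F2 and (3.1) are therefore unchanged when observed indices are primed.

Fix $a\in V$. Let $y=(y_w)$ be the coefficients of the edges $a\to w$ in the enlarged graph. Let $K$ be the fraction field of the ring of formal power series in all other coefficients. For $w\ne a$, define two elements of $K$:

- $\beta_{iw}$ is the sum over walks from $w$ to $i'$ that avoid $a$;
- $f_w$ is the sum over walks from $w$ to $a$ that visit $a$ only at the end.

Put
$$\lambda_i=\sum_wy_w\beta_{iw},\qquad Q=1-\sum_wy_wf_w .$$
The closed walks at $a$ sum to $1/Q$. Split a walk from $a$ at its last visit to $a$, and a walk from $b\ne a$ at its first visit to $a$, if any. This gives
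$$Q\,\alpha_{i'a}=\lambda_i,\qquad Q\,\alpha_{i'b}=g_{ib}:=\beta_{ib}Q+f_b\lambda_i . \tag{B.1}$$
In $K[y]$, the polynomial $\lambda_i$ is a linear form, and $g_{ib}$ has constant term $\beta_{ib}$. For an ancestor $b\neq a$ of $i$,
$$\beta_{ib}=0\iff a\in D(b,i). \tag{B.2}$$

**Lemma B.1.** If $a$ is a fork of $\{i,j\}$, then $\lambda_i$ and $\lambda_j$ are linearly independent over $K$.

*Proof.* No vertex other than $a$ meets all paths from $a$ to $\{i',j'\}$. By Menger's theorem, there are paths from $a$ to $i'$ and to $j'$ that share only $a$. Let $w$ and $\bar w$ be their second vertices. Set all coefficients outside the two paths to zero. Then $\beta_{iw}\beta_{j\bar w}-\beta_{i\bar w}\beta_{jw}$ becomes a nonzero monomial. So this minor of the coefficient matrix of $(\lambda_i,\lambda_j)$ is nonzero. ∎

### B.2. Proof of Lemma 3.2

Choose $a\in D(v,i)\cap D(v,j)$ with minimal $\operatorname{dist}(a,i)$. Every element of $D(a,i)\cap D(a,j)$ also lies in $D(v,i)\cap D(v,j)$. By (A.1) and minimality, $a$ is a fork.

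If $a\ne v$, then $\beta_{iv}=\beta_{jv}=0$. So (B.1) shows that $\alpha_{iv}\alpha_{ja}=\alpha_{jv}\alpha_{ia}$ identically. All four factors are nonzero by F1, and hence $m_{ij,a}\propto m_{ij,v}$. The same conclusion is trivial if $a=v$.

Suppose that another fork $b\ne a$ has this direction. By F2 and (B.1), $\lambda_jg_{ib}=\lambda_ig_{jb}$, which simplifies to $\beta_{ib}\lambda_j=\beta_{jb}\lambda_i$. Lemma B.1 gives $\beta_{ib}=\beta_{jb}=0$. By (B.2), $a\in D(b,i)\cap D(b,j)$. This contradicts the assumption that $b$ is a fork. ∎

### B.3. Proof of Proposition 3.3

For $1\le t\le k-1$, multilinearity of cumulants gives
$$c_t=\sum_v\alpha_{iv}^{k-t}\alpha_{jv}^t\kappa_v=\sum_rW_{ij}(1,r)\,r^t ,$$
where $(1,r)$ runs over the slopes. There are $d\le\ell$ slopes, by Lemma 3.2.

The Hankel matrix equals $A\operatorname{diag}(rW_{ij}(1,r))A^\top$, where $A=(r^{s-1})$ is an $\ell\times d$ Vandermonde matrix. So it has rank $d$, and its leading $d\times d$ block is invertible. That block is the matrix of the stated system. The coefficients of $\prod_r(z-r)$ solve the system, which involves only $c_1,\dots,c_{2d}$. The system for the weights is a Vandermonde system with distinct nonzero nodes. ∎

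### B.4. Proof of Theorem 3.4

Suppose that $a,b,c$ are distinct. Apply (B.1) at $a$. Identity (3.1) becomes
$$\lambda_j\,g_{hb}\,g_{ic}=\lambda_i\,g_{jb}\,g_{hc}\qquad\text{in }K[y]. \tag{B.3}$$
All six factors are nonzero, since each fork is an ancestor of both members of its pair. By Lemma B.1, $\lambda_i$ and $\lambda_j$ are non-proportional linear forms. They are therefore non-associate primes of $K[y]$. Any polynomial divisible by a linear form has constant term zero.

We claim that $\beta_{jb}=0$. Suppose not. Then $\lambda_j$ divides neither $\lambda_i$ nor $g_{jb}$, so it divides $g_{hc}$. It follows that $\beta_{hc}=0$ and $g_{hc}=f_c\lambda_h$. Hence $\lambda_h$ is a nonzero multiple of $\lambda_j$.

Since $c$ is a fork of $\{h,i\}$ and $a\ne c$, the vertex $a$ cannot lie in both $D(c,h)$ and $D(c,i)$. By (B.2), $\beta_{ic}\ne0$. So $\lambda_i$ divides neither $\lambda_j$ nor $g_{ic}$, and it must divide $g_{hb}$. As before, $\lambda_h$ is a nonzero multiple of $\lambda_i$. This contradicts Lemma B.1 and proves the claim.

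Thus $a\in D(b,j)$. The hypotheses are unchanged by the exchange $a\leftrightarrow b$, $i\leftrightarrow h$, which inverts (3.1). So also $b\in D(a,j)$. These two statements contradict (A.1). ∎

### B.5. Proof of Corollary 3.5

The owners of the three sides of $x$ satisfy (3.1), because
$$\frac{x_j}{x_i}\cdot\frac{x_h}{x_j}\cdot\frac{x_i}{x_h}=1.$$
By F3 the equation holds identically. By Theorem 3.4, one vertex $a$ owns two sides. These sides share a coordinate and cover $S$, so $m_{S,a}\propto x$. This proves part 1. Part 2 holds because a slope has only one owner.

For part 3, let $h$ be the element of $S\setminus R$. The owner of $x_R$ has a nonzero entry at $h$, so it is an ancestor of $h$. By Lemma 3.2, every $v$ with $m_{R,v}\propto x_R$ is an ancestor of the owner. Hence $\alpha_{hv}\ne0$ by F1. No column therefore restricts to the direction $(x_R,0)$. ∎

### B.6. Proof of Theorem 3.6

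By (W2), a direction with three nonzero entries and nonzero weight is a triangle. Assume that all weights assigned so far are correct. For a free side $x_R$ of $x\in U$, property (W1) gives
$$\rho(x,R)=W_S(x)+W_S(x_R,0).$$
By Corollary 3.5(3), the residual of a free side that $x$ owns is exactly $W_S(x)$. Among any two sides of $x$, at least one is owned by $x$. Hence step 2 is correct.

Suppose that step 2 stops with $U\ne\emptyset$. Let $\mathcal T$ be the set of triples $(x,s,y)$ in which $x\ne y$ lie in $U$, and $s$ is a side of both that is owned by $x$.

- Every $x\in U$ is the first entry of at least one member of $\mathcal T$. Otherwise $x$ would have two free sides that it owns. Their residuals would be equal, and step 2 would continue.
- Every $y\in U$ is the last entry of at most one member of $\mathcal T$. Indeed, $y$ does not own $s$, it has at most one side that it does not own, and $s$ determines $x$.

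Thus $|U|\le|\mathcal T|\le|U|$. Each triangle in $U$ is therefore a first entry exactly once and a last entry exactly once.

As a last entry, it has a side that it does not own, and this side is not free. As a first entry, it shares exactly one of its two owned sides. So it has exactly one free side, and it owns that side. This proves step 3. Steps 4 and 5 follow from (W1) and (W2). ∎

## Appendix C. Proofs for Sections 3.3 and 3.4

### C.1. Proof of Theorem 3.9

Let $T$ be the support of $x$. Color each edge $\{i,j\}$ of the complete graph on $T$ by the owner of $x_{ij}$.

No three vertices span three different colors. To see this, take a triple $R\subseteq T$. By (W2), $x_R\propto m_{R,v}$ for some $v$. By F2, the ratio of each of the three owners is identically equal to the corresponding ratio of $v$. So (3.1) holds identically, and Theorem 3.4 applies.

Such a coloring is called a Gallai coloring. It is known that some color forms a connected spanning subgraph [21], and we recall the argument. Let $C$ be a largest monochromatic connected component, with color $a$. Suppose that $h\in T\setminus C$. No edge from $h$ to $C$ has color $a$. For every edge $\{i,j\}$ of color $a$ in $C$, the edges $\{h,i\}$ and $\{h,j\}$ must then have the same color. By connectivity, all edges from $h$ to $C$ have one color. This contradicts the maximality of $C$.

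Set $a(x)=a$. The vectors $x$ and $m_a$ have the same ratios along a connected spanning graph on $T$. Hence $x_T\propto m_{T,a}$, and every $i\in T$ lies on an edge of color $a$.

Finally, let $h\in S\setminus T$, and choose an edge $\{i,j\}$ of color $a$. Since $x$ is a candidate, $(x_i,x_j,0)\propto m_{ijh,v}$ for some $v$. This $v$ is an ancestor of $a$ by Lemma 3.2. It is not an ancestor of $h$, by F1. So $a$ is not an ancestor of $h$, and $\alpha_{ha}=0$. Therefore $x\propto m_{S,a}$. ∎

### C.2. Proof of Lemma 3.10

Fix a coordinate $i$ at which some member of $U$ is nonzero. Among such members, choose $x$ with maximal $\operatorname{dist}(a(x),i)$. By Theorem 3.9, $a(x)$ owns a slope $x_{ij}$.

Suppose that $y\in U$ has the same slope. Then $y_i\ne0$, and Lemma 3.2 gives $a(x)\in D(a(y),i)$. By (A.1) and maximality, $a(y)=a(x)$. Hence $y\propto x$. ∎

### C.3. Proof of Theorem 3.11

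A candidate on $[s]$ restricts to a candidate or a coordinate direction on $[s-1]$. Its last entry is zero or is fixed by a slope of $\{i,s\}$, where $i$ is its first nonzero coordinate. So step 1 lists all candidates.

By (W2), every direction of nonzero weight is a candidate or a coordinate direction. The equations in steps 2 and 3 are therefore instances of (W1). Lemma 3.10 ensures that step 2 exhausts $U$. The output is correct by (W2).

Now take any mixture with the same marginals on sets of at most three variables. By Proposition 2.4, it has the same weights on those sets, and hence the same candidates. Its weights satisfy (W1) and (W2). They thus obey the same sequence of equations, which has only one solution. ∎

### C.4. Proof of Theorem 3.12

By Proposition 2.4, the models have the same weights on sets of at most two variables. By Theorem 3.6, their triple weights agree on all directions with at least two nonzero entries. These are all the inputs of Algorithm 2, so the weights $W_{[p]}$ agree by Theorem 3.11. The remaining statements follow from (W2). ∎

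### C.5. Proof of Corollary 3.13

A structure that fits the joint distribution fits its marginals. Conversely, suppose that it fits the pairs. By Theorem 3.12, its columns $m'_w$ represent the directions of $M$, each exactly once. Give $w$ the disturbance $Z_{[p]}(m'_w)$ of the original model. These variables are independent and non-Gaussian, and $\sum_wm'_wZ_{[p]}(m'_w)=X$. This proves part 1.

For part 2, we use [7, Lemmas 2 and 3]. These concern graphs that are not equivalent to a graph with fewer vertices. Two such graphs are distributionally equivalent if and only if, after a permutation of columns, all corresponding submatrices of their mixing matrices have equal generic ranks.

Both of our graphs have this minimality property, by irreducibility, Proposition 2.4 and (W2). Since $M$ and $M'$ agree up to permutation and scaling of columns, the ranks agree. ∎

### C.6. Proof of Corollary 3.14

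Since the weights agree, $P=\log\varphi_{X'}-\log\varphi_X$ has the form
$$P(t)=\sum_xP_x(x\cdot t)+P_0(t)$$
near zero. Here $x$ runs over the active directions, each $P_x$ is a polynomial, and $\deg P_0\le2$. The polynomial $P$ vanishes on every coordinate plane, so each of its monomials involves at least three variables. For $d\ge3$, write its homogeneous part of degree $d$ as $\sum_x\gamma_x(x\cdot t)^d$.

Let $d>\ell$. On a coordinate plane, at most $\ell+2\le d+1$ directions occur. The $d$-th powers of the corresponding linear forms are linearly independent. So the terms belonging to any one slope sum to zero. If some candidate had $\gamma_x\ne0$, Lemma 3.10 applied to all such candidates would give a contradiction. Only coordinate directions remain, and their coefficients vanish too. Hence $\deg P\le\ell$.

For any $d\ge3$, the coefficients of $t_i^{d-1}t_j$, $j\in[p]$, give the vector equation
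$$\sum_x\gamma_xx_i^{d-1}\,x=0 .$$
Assume that $\gamma_x=0$ for all directions whose first nonzero coordinate precedes $i$. Then only directions with first nonzero coordinate $i$ remain in this equation. If they are linearly independent, their coefficients vanish. Induction on $i$ gives $P=0$.

For a model of [13], group the observed variables by latent parent. List the groups in a causal order of the latent variables, and list each group in causal order. By A1–A3, a vertex whose first observed descendant is $i$ is either $i$ or its latent parent. This leaves at most two directions, and two distinct directions are linearly independent. ∎

### C.7. Proof of Theorem 3.15

Correctness follows from Proposition 3.3 and Theorems 3.6 and 3.11. Apart from root finding, Stage I consists of linear algebra of size at most $\ell$. Each triple has at most $\ell^2$ triangles. By Theorem 3.9, each round of step 1 in Algorithm 2 forms at most $(n+p)(\ell+1)$ vectors, and each is tested on $O(p^3)$ subsets. Step 2 has at most $n$ rounds. This proves part 1.

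For part 2, sort the slopes of each pair and fix the order in which the algorithms make their choices. On exact input, the run makes finitely many tests. Given the earlier outcomes, each tested quantity and each output is a locally Lipschitz function of the cumulants. Indeed, it is built from singular values, nonsingular linear systems, simple real roots, and rational operations with nonzero denominators.

The sample cumulants have error $O_P(N^{-1/2})$, so all these quantities do as well. With probability tending to one, a true zero falls below $N^{-1/4}$ in absolute value and a true nonzero does not. By induction over the tests, the sample run follows the exact run with probability tending to one. ∎

## Appendix D. Proofs for Sections 4 and 5

### D.1. Proof of Theorem 4.1

*Sufficiency.* Part 1 follows from Theorem 3.12.

In part 2, all vertices are active in every dataset. By (W2), whether $W_R(x)$ vanishes does not depend on the dataset. So the data determine $\mathcal C_{[p]}$. By Theorem 3.9 and (W2), this is exactly the set of column directions with at least two nonzero entries.

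It remains to treat coordinate directions. We claim that $\mathbf e_i$ is a column direction if and only if $W_{ij}((\mathbf e_i)_{ij})\ne0$ for all $j\ne i$. The forward implication follows from (W2). If $\mathbf e_i$ is not a column direction, then $m_i$ has a nonzero entry at some $j\ne i$. Every ancestor of $i$ is then an ancestor of $j$, so that weight is zero by F1.

*Necessity.* We use forests of rooted trees, with edges directed away from the roots and all coefficients equal to one. These models are faithful. F1 is clear. If both sides of an equation in F2 or F3 vanish, they vanish identically. Otherwise, each ratio $\alpha_{jv}/\alpha_{iv}$ involved is identically the ratio for the root, and the equation holds identically. Variables not mentioned below are isolated.

Suppose that no dataset contains $\{1,2\}$. Then the model $X_1=L+e_1$, $X_2=L+e_2$ cannot be distinguished from the empty graph with the same univariate distributions.

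Suppose that no dataset contains $\{1,2,3\}$. Consider
$$L_2=L_1+\epsilon,\qquad X_1=L_1+e_1,\qquad X_2=L_2+e_2,\qquad X_3=L_2+e_3 .$$
Any two of these observed variables have the form $(Z_0+Z_1,Z_0+Z_2)$, with independent non-Gaussian terms. So the model $X_i=L+e_i$, $i=1,2,3$, reproduces every dataset when its disturbances may vary between datasets. It lacks the direction $(0,1,1)$. ∎

### D.2. Proof of Proposition 5.3

Independent summands of a sub-Gaussian variable are sub-Gaussian, by Fubini's theorem. Hence all variables $Z_S(x)$ of both mixtures are sub-Gaussian. Their characteristic functions are entire of order at most two. By Hadamard's factorization theorem, such a function has a complex zero exactly when the variable is non-Gaussian.

Fix $\zeta\in\mathbb C$. Let $\mu_S(x)\ge0$ be the order of vanishing of $\varphi_{Z_S(x)}$ at $\zeta$, and define $\mu'_S$ in the same way for the competitor. These numbers satisfy (W1). By Proposition 2.4 and analytic continuation, $\mu_S=\mu_S'$ for $|S|\le2$.

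For distinct ancestors $v,w$ of $i$, the ratio $\alpha_{iv}/\alpha_{iw}$ is nonconstant, by Appendix A. The zeros of the characteristic functions are countable. So, for almost all coefficients, $\varphi_{u_v}(\alpha_{iv}t)$ and $\varphi_{u_w}(\alpha_{iw}t)$ have no common zero. Consequently, for each $i$ and each real $s\ne0$, at most one vector $y$ with $y_i=s$ has $\mu_{[p]}(y)>0$.

Suppose that $\mu'_{[p]}(y')>0$, and choose $i$ with $y'_i\ne0$. For each $j\neq i$, we have $\mu_{ij}(y'_{ij})>0$. Hence some $y$ with $\mu_{[p]}(y)>0$ agrees with $y'$ on $\{i,j\}$. By uniqueness, it is the same $y$ for every $j$. Thus $y=y'$ and $\mu_{[p]}(y')>0$.

Conversely, suppose that $\mu_{[p]}(y)>0$ and $y_i\ne0$. Some $y'$ with $y_i'=y_i$ has $\mu'_{[p]}(y')>0$. The previous paragraph and uniqueness give $y'=y$. Letting $\zeta$ vary proves the result. ∎

### D.3. Proof of Proposition 5.4

Take $p=2$ and centered disturbances, with
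$$X_1=\sum_sL_s+e_1,\qquad X_2=\sum_ssL_s+e_2 .$$
In the first model, $s$ runs over $1,\dots,\ell$. In the second, it runs over $\ell+1,\dots,2\ell$. Both models are faithful and have $\ell$ forks, and they have no common slope.

Set $\operatorname{Var}(L_s)=1/s$, so that $\operatorname{Cov}(X_1,X_2)=\ell$ in both models. Choose positive error variances so that the variances of $X_1$ and $X_2$ also agree.

The numbers $\delta_s=(-1)^s\binom{2\ell}{s}$ satisfy $\sum_{s=1}^{2\ell}\delta_ss^t=0$ for $1\le t\le2\ell-1$. Let $\eta>0$. For $3\le d\le2\ell$, give $L_s$ the $d$-th cumulant $\eta\delta_s$ in the first model and $-\eta\delta_s$ in the second. All mixed cumulants of order $d$ then agree. Choose nonzero error cumulants of size $O(\eta)$ so that the unmixed cumulants agree as well.

Finally, give every disturbance the cumulant $\eta$ at order $2\ell+1$. All nonzero total effects are positive, so (N) holds. As $\eta\to0$, each prescribed moment sequence tends to that of a nondegenerate Gaussian. Its Hankel matrix is therefore positive definite for small $\eta$, and distributions with these moments exist. ∎
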